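# On the Sensing Range Required by a Data-gathering Vehicle: Arbitrary Policies and Arbitrary Finite-mean Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vehicle with constant forward speed and bounded lateral speed collects independent, identically distributed rewards from a planar Poisson field, which it sees only a distance $S$ ahead. Ma and Karaman studied one iterative planner for this problem, and found that for light-tailed rewards a range logarithmic in the mission length suffices for near-optimal performance. We study the range needed by the best possible policy. For every non-negative reward distribution with finite positive mean, we prove that no policy with range $S$ has a higher expected reward rate than the iterative planner with range $C_0S$, where $C_0$ is an absolute constant. We also determine the optimal loss rate, up to absolute constants, in terms of the fluctuations of the offline optimum. For light-tailed rewards, the range needed to earn a fraction $1-\delta$ of the optimal rate lies between orders $\delta^{-5/4}$ and $\delta^{-2}$. Finally, we characterize the finite-mean distributions for which a sublinear range is asymptotically optimal.

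## I. Introduction

A designer who fits a sensor to a data-gathering vehicle needs to know which range is enough for the mission, and which range is too short however the vehicle is programmed. The first question can be answered by analyzing one planner. The second requires a bound on every control policy, including policies that replan continuously with unlimited computation.

Ma and Karaman [1] posed the maximum-reward motion problem as a model for such decisions. Their main results on sensing [1, Theorems 9 and 10] concern the *iterative planner*, which follows the best visible path to its end and then plans again. On a mission of length $L$ with light-tailed rewards, a range $c\log L$ brings this planner within any fixed tolerance of the optimal reward rate. With Pareto rewards of index below 2, a range $o(L)$ does not. They conjectured that this failure extends to all heavy-tailed distributions [1, Section VI-A].

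These results leave open how the range depends on the tolerance, whether another policy could use a much shorter range, and where the boundary between the two regimes lies. We address all three questions for the continuous planar model of [1].

### A. Related Work

*1) Decisions with limited information:* Online selection of increasing subsequences goes back to Samuels and Steele [2]. Majumdar, Mei and Pacelli [3] give information-theoretic limits for sensor-based control. For general decision processes with look-ahead, Merlis [4] shows that planning in fixed batches can be exponentially suboptimal. We know of no earlier comparison of the iterative planner with all policies in the present model.

*2) Last-passage percolation:* The offline problem is the Hammersley model with random weights. Cator and Pimentel [5] proved a shape theorem and diffusive fluctuation bounds for it. Hambly and Martin [6] treated last-passage percolation with tail index below 2. Baslingker, Spivak and Virág [7] determined the offline growth rate up to universal constants. Our comparison of ranges requires finer information, namely the difference between two nearly equal rates.

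*3) Fluctuation methods:* Several of our tools adapt known ideas.

- Bounding the error of the mean by the random fluctuations is due to Alexander [8].
- Basu, Sidoravicius and Sly [9] compare these two quantities up to constants in rotationally invariant first-passage percolation, by an argument using record scales. See also Armstrong and Bou-Rabee [10]. These are the closest precedents for our offline estimates. They rely on strong concentration, have model-dependent constants, and do not consider policies.
- Our covariance argument follows Wehr and Aizenman [11] and Newman and Piza [12]. The exponent $1/5$ that it yields corresponds to the wandering exponent $3/5$ in [13].

### B. Contributions

Let $R(S)$ and $V(S)$ be the expected reward rates of the iterative planner and of the best policy with range $S$. Let $R^*$ be the rate with unlimited range, and let $\sigma(t)$ be the largest mean absolute deviation of the offline optimum over distances up to $t$. All results in Table I assume non-negative rewards with finite positive mean.

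**Table I: Summary of results**

| Question | Further assumption | Answer |
|---|---|---|
| Best policy versus iterative planner | None | $R(S)\le V(S)\le R(C_0S)$ |
| Optimal loss | None | $R^*-V(S)\asymp\int_S^\infty\sigma(t)t^{-2}dt$ |
| Range necessary for rate $(1-\delta)R^*$ | $R^*<\infty$ | At least order $\delta^{-5/4}$ |
| Range sufficient for rate $(1-\delta)R^*$ | A finite moment of order above 4 | At most order $\delta^{-2}$ |
| Is some range $o(L)$ asymptotically optimal? | None | Exactly when $R$ is slowly varying |

The first row is the main result. The constants in the first two rows do not depend on the reward distribution, the target density, or the agility.

### C. Organization

Section II defines the problem. Section III develops the offline estimates, and Section IV states the results on sensing. Section V discusses their meaning and limits. The proofs are in the appendices.

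## II. Problem Formulation

**Dynamics:** The longitudinal coordinate $t$ increases at constant speed, so we call it time. The lateral coordinate satisfies $|dy/dt|\le\alpha$, where $\alpha$ is the agility.

**Targets and reward:** Targets form a Poisson process of intensity $\lambda$ on $\mathbb R^2$. Their rewards are independent copies of a variable $r\ge0$ with mean $\mu\in(0,\infty)$.

The map $(t,y)\mapsto(\sqrt{\lambda\alpha}\,t,\sqrt{\lambda/\alpha}\,y)$ reduces the model to $\lambda=\alpha=1$, which we assume from now on. A *path* is then a 1-Lipschitz function $\gamma$ on an interval $[s,t]$. It collects the rewards on its graph at times in $(s,t]$. We write $M(\gamma)=\max_u|\gamma(u)-\gamma(s)|$.

**Target-sensing region:** Let $\mathcal F_u$ be generated by an independent random seed and the marked targets with times in $(0,u]$. A *policy with range $S$* is a random path from the origin such that $\gamma(t)$ is $\mathcal F_{t+S}$-measurable for every $t$.

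**Task:** Let $U(L,S)$ be the supremum of the expected reward on $[0,L]$ over these policies. It is superadditive in $L$. Indeed, a policy for a first leg may use simulated targets beyond the end of that leg, and a second leg then starts in a fresh field. By Fekete's lemma,
$$V(S):=\lim_{L\to\infty}\frac{U(L,S)}L=\sup_{L>0}\frac{U(L,S)}L .$$

**The iterative planner:** Let $T(t)$ be the largest reward of a path on $[0,t]$ from the origin, and put
$$R(t)=\frac{\mathbb ET(t)}t,\qquad \bar R(t)=\sup_{s\le t}R(s),\qquad \sigma(t)=\sup_{s\le t}\mathbb E|T(s)-\mathbb ET(s)|.$$
The iterative planner with range $S$ earns independent copies of $T(S)$, so its reward rate converges almost surely to $R(S)$. Since $\mathbb ET$ is superadditive, $R(t)\to R^*:=\sup_sR(s)\in(0,\infty]$. Also, $V$ is non-decreasing and $\bar R(S)\le V(S)\le R^*$.

The reachable triangle has area $t^2$, so $0\le\mathbb ET(t)-\mathbb ET(s)\le\mu(t^2-s^2)$ for $s\le t$. Hence $R$ is continuous, $R(t)\le\mu t$, and the supremum defining $\bar R$ is attained.

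Throughout, $c$ and $C$ are positive **absolute** constants that may change between occurrences. We write $x_\pm=\max(\pm x,0)$.

## III. Preliminaries: Last Passage Percolation Relative to a Benchmark

The proofs use three standard facts about Poisson processes.

- **(F1)** Bounded increasing functions of a Poisson process are non-negatively correlated (Harris's inequality [14]).
- **(F2)** If $\Psi$ is a Poisson process and $f(\Psi)$ is square integrable, then $\operatorname{Var}f(\Psi)\le\mathbb E\sum_{x\in\Psi}(f(\Psi)-f(\Psi\setminus\{x\}))^2$ (the Poincaré inequality and Mecke's formula [14]).
- **(F3)** If a square contains a homogeneous Poisson process with mean count $n$, its longest increasing chain has expected length at most $C\sqrt n$ [15].

### A. Surplus and Symmetry

Fix a benchmark rate $\rho>0$, and choose the unit of reward so that $\rho=1$. The *surplus* $H(\gamma)$ of a path is its reward minus its duration. Let $H(p,p')$ be the largest surplus of a path from $p$ to $p'$, or $-\infty$ if there is no such path. Define
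$$X(t)=H((0,0),(t,0)),\quad q(t)=\mathbb E[X(t)_-],\quad Q(t)=\sup_{s\le t}q(s),\quad d(t)=t-\mathbb ET(t).$$
By concatenation, $q$ and $d$ are subadditive. The area argument above shows that $q$ is continuous. Moreover,
$$0<q(t)\le t,\qquad d(t)\le q(t),\qquad Q(Kt)\le\lceil K\rceil Q(t).\tag{1}$$

We say that **condition $A(N)$** holds if $d(t)\ge0$ for all $t\le N$. This means that the iterative planner does not beat the benchmark with any range up to $N$. It implies $\mathbb E[X(t)_+]\le q(t)$ for $t\le N$.

The *boost* $(t,y)\mapsto(t\cosh\theta-y\sinh\theta,\ y\cosh\theta-t\sinh\theta)$ preserves area and maps paths to paths. Suppose $p'-p=(t,y)$ with $|y|\le t$ and $t>0$. Then $H(p,p')$ has the law of $X(\tau)-(t-\tau)$, where $\tau=\sqrt{t^2-y^2}$. Hence
$$\mathbb E[H(p,p')_-]\le Q(t)+y^2/t.\tag{2}$$
For $0\le\theta\le1$, elementary bounds on $\cosh$ and $\sinh$ give two further facts.

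- **(B1)** Suppose a path has duration at most $t$ and its endpoints differ laterally by at least $w$. Then one of the boosts $\pm\theta$, applied to both the path and the field, raises its surplus by at least $\theta w-\theta^2t$.
- **(B2)** Both boosts map $[-t,t]\times[-w,w]$ into the open centered rectangle with half-sides $2t+2w$ and $2w+2\theta t$.

We also need the value of a free choice of starting point. Let $T_y(t)$ be the largest reward on $[0,t]$ from $(0,y)$, and put
$$G_{s,t}=\sup_{|y|\le s}\{T_y(t)-t-y^2/s\}-Q(s).$$
Then
$$\mathbb EG_{s,t}\le-d(s+t),\qquad \mathbb E(G_{s,t})_+\le\mathbb E(T(s+t)-s-t)_+.\tag{3}$$
To see this, note that the best surplus on $[-s,t]$ from $(-s,0)$ is at least $H((-s,0),(0,y))+T_y(t)-t$ for every $|y|\le s$. Fix the targets at positive times and integrate over the others. By (2), the resulting conditional expectation is at least $G_{s,t}$. Jensen's inequality now gives (3).

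### B. Three Offline Estimates

Put $\kappa=1/160$ and
$$Z(t)=\sup\Big\{\Big(H(\gamma)+\kappa\,\frac{2M(\gamma)^2-\gamma(0)^2}{t}\Big)_+:\ \gamma\text{ a path on }[0,t],\ |\gamma(0)|\le t\Big\}.$$
The first estimate replaces moment assumptions on the rewards.

**Lemma 1 (Maximal inequality).** *There is an absolute constant $C$ such that, for every integer $J\ge1$, condition $A(CJ^2t)$ implies*
$$\mathbb E\big(Z(t)-CJ^2Q(t)\big)_+\le CQ(t)/J.$$

The proof is in Appendix A. An optimal path $\gamma$ for $T(t)$ or $X(t)$ satisfies $2\kappa M(\gamma)^2/t\le Z(t)-H(\gamma)$ and $\mathbb EH(\gamma)\ge-Q(t)$. Under $A(Ct)$, therefore,
$$\mathbb EZ(t)\le CQ(t),\qquad \mathbb EM(\gamma)^2\le CtQ(t).\tag{4}$$

Call $t_0$ a *record scale* if $q(s)\le(s/t_0)^{1/10}q(t_0)$ for all $s\le t_0$. At such a scale we write
$$h=q(t_0)=Q(t_0),\qquad b=\sqrt{t_0h}\le t_0,\qquad t_1=(1-2\eta)t_0,\quad\eta=8^{-10}.$$

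**Lemma 2 (Narrow corridors).** *Let $t_0$ be a record scale and $w>0$. The probability that some path on $[0,t_1]$ stays in $|y|<w$ and has surplus at least $-h/2$ is at most $Cw/b$.*

**Lemma 3 (Growth of the deficit).** *There are absolute constants $c,C$ such that $A(CN)$ implies*
$$Q(N)\ge c\,(N/t)^{1/5}Q(t)\qquad(0<t\le N),$$
*and implies that $[cN,N]$ contains a record scale.*

These are proved in Appendices B and C.

## IV. Analysis of the Sensing Requirements

### A. Fundamental Limits for Arbitrary Policies

A policy that has been running for some time occupies a position chosen with knowledge of the field ahead. The iterative planner gives up this advantage at each restart. The next lemma bounds the value of the advantage.

**Lemma 4 (Cost of a restart).** *There is an absolute constant $C$ such that $A(CS)$ implies*
$$d(t)\le t\,(1-V(S))_++CQ(S)\qquad\text{for all }t>0.$$

The proof is in Appendix D. If a policy with range $S$ met the benchmark, Lemma 4 would make the iterative planner nearly meet it at much larger ranges. However, the planner's successive endpoints form a symmetric random walk. At a still larger record scale this walk stays in a narrow corridor, where Lemma 2 forces a loss. This argument gives the following bound.

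**Proposition 1.** *There are absolute constants $\Lambda>1$ and $c>0$ such that $A(\Lambda S)$ implies*
$$1-V(S)\ge c\,Q(S)/S.$$

The remaining statements involve no benchmark and hold in any unit of reward. For $0<\rho<R^*$, let
$$S_{\rm opt}(\rho)=\inf\{S:V(S)\ge\rho\},\qquad S_{\rm it}(\rho)=\inf\{S:R(S)\ge\rho\}.$$

**Theorem 1 (Sensing range requirements).** *There is an absolute constant $C_0$ such that, for every non-negative reward distribution with finite positive mean,*
$$R(S)\le V(S)\le R(S')\qquad\text{for all }S>0,\ S'\ge C_0S.$$
*In particular, $S_{\rm opt}(\rho)\le S_{\rm it}(\rho)\le C_0S_{\rm opt}(\rho)$ for every $0<\rho<R^*$.*

Proposition 1 and Theorem 1 are proved in Appendix E.

**Theorem 2 (Optimal loss).** *For the same distributions and every $S>0$,*
$$c\int_S^\infty\frac{\sigma(t)}{t^2}\,dt\ \le\ R^*-V(S)\ \le\ R^*-R(S)\ \le\ C\int_S^\infty\frac{\sigma(t)}{t^2}\,dt.$$
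*If $R^*=\infty$, all four quantities are infinite.*

The proof is in Appendix F.

### B. Light-tailed Reward Distributions

Let $m=\int_0^\infty\sqrt{\mathbb P(r^2>x)}\,dx$. This is finite if $r$ has a finite moment of order above 4, and hence for all light-tailed rewards.

**Theorem 3 (Explicit requirements).** *Let $0<\delta\le1/2$.*

*(i) If $R^*<\infty$, then $R^*-V(KS)\ge cK^{-4/5}(R^*-V(S))$ for all $K\ge1$ and $S>0$. Moreover,*
$$S_{\rm opt}((1-\delta)R^*)\ge c\,\delta^{-5/4}.$$

*(ii) If $m<\infty$, then $R^*-R(S)\le C\sqrt{m/S}$ for all $S>0$. Moreover,*
$$S_{\rm it}((1-\delta)R^*)\le C\,(m/\mu^2)\,\delta^{-2}.$$

**Remark 1.** When $R^*<\infty$, the law of large numbers already shows that some range independent of $L$ can replace the $c\log L$ of [1]. Theorems 1–3 describe how large it must be. The lower bounds also cover guarantees in probability. Since rewards are non-negative, policies with range $S$ that reach rate $\rho$ with probability tending to one as $L\to\infty$ force $V(S)\ge\rho$.

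### C. Heavy-tailed Reward Distributions

The function $R$ is *slowly varying* if $R(xL)/R(L)\to1$ as $L\to\infty$ for every $x>0$.

**Theorem 4 (Sublinear ranges).** *Let the rewards be non-negative with finite positive mean.*

*(i) There is a function $S(L)=o(L)$ with $U(L,S(L))/\mathbb ET(L)\to1$ if and only if $R$ is slowly varying.*

*(ii) This condition holds whenever $\mathbb P(r>x)=O(x^{-2})$.*

*(iii) For Pareto rewards of index $a\in(1,2)$, we have $V(S)\asymp S^{2/a-1}$ for $S\ge1$, with constants depending on the distribution. In this case $U(L,S(L))/\mathbb ET(L)\to0$ whenever $S(L)=o(L)$.*

Theorems 3 and 4 are proved in Appendix G. By (ii), the conjecture of [1] fails even for Pareto rewards of index 2. These have infinite variance, and $R^*=\infty$ by [7, Theorem 3].

## V. Discussion

*On sensing range:* The function $R$ is the expected value of an offline dynamic program, divided by the distance. By Theorem 1, it determines the range required by the best online policy up to an absolute factor.

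*On computation:* Any gain in reward rate from a more elaborate planner can also be obtained by enlarging the range by that factor.

*On agility:* In the original units, both ranges in Theorem 3 are multiplied by $(\lambda\alpha)^{-1/2}$.

*On limitations:* The constant $C_0$ produced by the proof is far too large for numerical design. The exponents $5/4$ and $2$ do not match. The fluctuation order $\sigma(t)\asymp t^{1/3}$ predicted for light tails would give the exponent $3/2$ through Theorem 2, but we do not prove that order. The proofs use boost symmetry and do not cover the lattice model of [1].

## VI. Conclusion

In the planar Poisson model with non-negative, finite-mean rewards, the iterative planner needs the smallest possible sensing range up to one absolute factor. The loss caused by a limited range is governed by the fluctuations of the offline optimum, for light and heavy tails alike.

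## Appendix A: Proof for Lemma 1

We start with a version of Ottaviani's maximal inequality.

**Lemma 5.** *Let $D,D'$ be open sets, let $p_0,p_1$ be points, and let $u>0$. Suppose that $\mathbb E[H(p_0,p)_-]\le u/2$ for all $p\in D$, and $\mathbb E[H(p',p_1)_-]\le u/2$ for all $p'\in D'$. Then*
$$\mathbb P\Big(\sup_{p\in D,\,p'\in D'}H(p,p')>x\Big)\le4\,\mathbb P\big(H(p_0,p_1)>x-2u\big).$$

*Proof.* A path can be extended slightly to rational endpoints, so it suffices to treat finite subsets of $D$ and $D'$.

Examine the starting points in order of decreasing time, and select the first $p$ with $\max_{p'}H(p,p')>x$. The event that a given $p$ is selected depends only on targets later than $p$. It is therefore independent of $H(p_0,p)$, which is at least $-u$ with probability at least $1/2$. Hence
$$\mathbb P\Big(\max_{p,p'}H(p,p')>x\Big)\le2\,\mathbb P\Big(\max_{p'}H(p_0,p')>x-u\Big).$$
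Repeat the argument with the points $p'$ in order of increasing time. ∎

**Step 1: Paths in a rectangle.** Put $w_t(x)=\min(t,\sqrt{tx})$. Let $f_t(x)$ be the probability that $(-t,t)\times(-w_t(x),w_t(x))$ contains a path with surplus greater than $x$.

Apply Lemma 5 with both sets equal to this rectangle, with $p_0=(-17t,0)$ and $p_1=(17t,0)$, and with $u=x/4$. By (2), its hypothesis holds when $18Q(t)+x/16\le x/8$. Thus
$$f_t(x)\le4\,\mathbb P(X(34t)>x/2)\qquad(x\ge288Q(t)).$$
Under $A(34t)$ we have $\mathbb E[X(34t)_+]\le34Q(t)$. It follows that
$$f_t(x)\le\tfrac12\quad(x\ge544Q(t)),\qquad\int_{544Q(t)}^\infty f_t(x)\,dx\le272Q(t).\tag{5}$$

The rectangle for $f_{J^2t}(x)$ contains $J^3$ disjoint translates of the rectangle for $f_t(x)$. So $1-f_{J^2t}(x)\le(1-f_t(x))^{J^3}$. When $f_{J^2t}(x)\le1/2$, taking logarithms gives $J^3f_t(x)\le2f_{J^2t}(x)$. By (1) and (5) at scale $J^2t$, condition $A(34J^2t)$ implies
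$$\int_{544J^2Q(t)}^\infty f_t(x)\,dx\le544\,Q(t)/J.\tag{6}$$

**Step 2: Reduction to rectangles.** Suppose that $\gamma$ witnesses $Z(t)>x>0$. Write $M=M(\gamma)$ and $z=\max(x,M^2/t,\gamma(0)^2/t)$. Choose an integer $j\ge0$ such that $u=2^jx$ lies in $[z,2z)$. Then $|\gamma|\le2w_t(u)$.

If $M^2/t\le z/4$, then $H(\gamma)>\kappa z-\kappa z/2>\kappa u/4$.

Otherwise $M^2>ut/8$, so $u<8t$, and $H(\gamma)>-2\kappa u$. Split $\gamma$ at a time when its displacement equals $M$. Either the second part has surplus greater than $\kappa u$, or the first has surplus greater than $-3\kappa u$. In the latter case, apply (B1) with $\theta=\frac14\sqrt{u/t}<1$. The gain is at least
$$\Big(\frac1{4\sqrt8}-\frac1{16}\Big)u>4\kappa u.$$

In every case, the field or one of two boosts of it contains a path with surplus greater than $u/640$. The boosts depend only on $u$ and $t$. By (B2) and $\theta t\le w_t(u)$, this path lies in the open centered rectangle with half-sides $6t$ and $6w_t(u)$. With $B=36\cdot640$ we obtain
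$$\mathbb P(Z(t)>x)\le3\sum_{j\ge0}f_{Bt}(2^jx/640).$$
Integrate over $x\ge640\cdot544J^2Q(Bt)$, and apply (6) and (1). ∎

## Appendix B: Proof for Lemma 2

Let $\pi$ be the probability in question, and assume $\pi>0$. Put $s=\eta t_0$, so that $Q(s)\le h/8$. Consider the disjoint corridors
$$[s,t_0-s]\times\big((2i-2)w,\,2iw\big),\qquad i=1,2,\dots$$
Let $I$ be the first index whose corridor is crossed by a path with surplus at least $-h/2$. This variable is geometric, so $\mathbb EI^2\le2/\pi^2$.

Condition on the targets with times in $(s,t_0-s]$. If $2Iw\le s$, join the crossing path to $(0,0)$ and $(t_0,0)$. By (2), the conditional mean of $X(t_0)_-$ is at most
$$\frac h2+2Q(s)+\frac{2(2Iw)^2}s\le\frac{3h}4+t_0\Big(\frac{2Iw}s\Big)^2.$$
If $2Iw>s$, the last bound still holds because $X(t_0)_-\le t_0$. Taking expectations gives
$$\frac h4\le\frac{8w^2}{\eta^2t_0\pi^2}.$$
Hence $\pi\le6w/(\eta b)$. ∎

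## Appendix C: Proof for Lemma 3

Let $t_0$ maximize $q(s)/s^{1/5}$ on $(0,N]$. A maximizer exists by continuity and (1). It is a record scale, and
$$Q(s)\le(s/t_0)^{1/5}h\qquad(s\le N).\tag{7}$$
For the first assertion it suffices to prove $Q(N)\ge c(N/t_0)^{1/5}h$. Since $Q(N)\ge h$, we may assume that $N/t_0$ exceeds any given absolute constant.

**Step 1: Positive surplus occurs.** For a large absolute integer $k$, put
$$\varepsilon=3(7k)^{1/5}/k,\qquad w=\sqrt{84\varepsilon}\,b,\qquad\theta=w/(14t_0).$$
We take $k$ large enough that $\varepsilon\le1/84$. Let $\mathcal E$ be the event that $[0,7kt_0]\times[-kb,kb]$ contains a path whose surplus exceeds $\varepsilon h$, either as it stands or after one of the boosts $\pm\theta$.

Let $\gamma$ be optimal for $X(7kt_1)$. By (7), (4) and Markov's inequality,
$$\mathbb P\big(H(\gamma)>-k\varepsilon h,\ M(\gamma)\le kb\big)\ge\tfrac23-Ck^{-4/5}.$$
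Suppose that this event occurs and $\mathcal E$ does not. Cut $\gamma$ into $k$ stretches of duration $7t_1$. One stretch has surplus greater than $-\varepsilon h$. Every subpath has surplus at most $\varepsilon h$. So each initial part of this stretch has surplus greater than $-2\varepsilon h$, and each of its subpaths has surplus greater than $-3\varepsilon h\ge-h/2$.

The stretch stays within lateral distance less than $w$ of its start. Otherwise, (B1) would raise the surplus of an initial part by at least $\theta w-7t_0\theta^2=3\varepsilon h$, and $\mathcal E$ would occur.

The stretch therefore lies in a corridor $|y-jw|<2w$, for an integer $j$ with $|j|\le kb/w+1$. In this corridor, seven consecutive translates of the event in Lemma 2 occur. For a fixed stretch index and corridor, these events are independent. The union over all choices has probability at most
$$k\,(2kb/w+3)\,(Cw/b)^7\le Ck^2\varepsilon^3\le Ck^{-2/5}.$$
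We can thus fix $k$ so that $\mathbb P(\mathcal E)\ge1/2$. By (B2) and boost invariance, the rectangle $|t|<16kt_0$, $|y|<3kb$ contains a path with surplus greater than $\varepsilon h$ with probability at least $1/6$.

**Step 2: Fixing the endpoints.** Choose an absolute $\zeta>0$ with $(2\zeta)^{1/10}+\zeta\le\varepsilon/8$. Cover the last rectangle by a bounded number of open cells of duration $\zeta t_0$ and width $\zeta b$. For some pair of cells $D,D'$, a path from $D$ to $D'$ with surplus greater than $\varepsilon h$ exists with probability at least $c$.

Place $p_0$ on the longitudinal axis of $D$, a time $\zeta t_0$ before that cell. Place $p_1$ similarly after $D'$. By (2), Lemma 5 applies with $u=\varepsilon h/4$. After a translation and a boost, we obtain
$$\mathbb P(X(\tau')>\varepsilon h/2)\ge c\qquad\text{for some }\tau'\le Ct_0.$$
By (4), we can also require the path to stay in $|y|\le Cb$, at the cost of halving $c$.

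Now concatenate $\lceil20/\varepsilon\rceil$ independent translates of this event. For some $\tau\le Ct_0$, the increasing event
$$\mathcal B=\{\text{some path from }(0,0)\text{ to }(\tau,0)\text{ in }|y|\le Cb\text{ has surplus at least }10h\}$$
has probability $p_*\ge c$.

**Step 3: Deleting a slab.** Put $\ell=\tau+2t_0$, $K=\lfloor N/(2\ell)\rfloor$ and $u=Q(N)\ge h$. We must show that $u\ge cK^{1/5}h$, so we may assume $60u\le Kh$.

Let $\psi(x)=\max(-30u,\min(x,30u))$. By telescoping, some integer $n\in(K,2K]$ satisfies
$$\mathbb E\psi(X(n\ell))-\mathbb E\psi(X((n-1)\ell))\le h.\tag{8}$$
Write $X=X(n\ell)$. For $1\le i\le n$, let $\mathcal G_i$ be generated by the targets outside the slab $((i-1)\ell,i\ell]\times\mathbb R$. Delete this slab and close the gap. Let $X_i$ be the value of $X((n-1)\ell)$ in the resulting Poisson field, and let $y_i$ be the position of an optimal path at the seam. Both are $\mathcal G_i$-measurable, and
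$$X\ge X_i+H\big(((i-1)\ell,y_i),(i\ell,y_i)\big).\tag{9}$$

Put $\xi_i=\mathbb E[\psi(X)\mid\mathcal G_i]-\psi(X_i)$. By (8), $\mathbb E\xi_i\le h$. Since $\psi$ is non-decreasing and 1-Lipschitz, (9) gives $\xi_i\ge-Q(\ell)\ge-C_1h$ for an absolute $C_1$.

By (4), we can choose $W=Cb\sqrt{Ku/h}\ge b$ so that the event $\mathcal D_i=\{|y_i|\le W\}$ fails with probability at most $\min(1/10,1/C_1)$. Then
$$\mathbb E[\xi_i\mathbf 1_{\mathcal D_i}]\le2h.\tag{10}$$

**Step 4: A covariance bound.** Let $\mathcal B_{i,y}$ be the translate of $\mathcal B$ by $((i-1)\ell+t_0,y)$. Define
$$g_i(y)=p_*^{-1}\,\mathbb E[\psi(X)\mathbf 1_{\mathcal B_{i,y}}\mid\mathcal G_i]-\mathbb E[\psi(X)\mid\mathcal G_i].$$
By (F1), $g_i(y)\ge0$ for all $y$.

Suppose $|y-y_i|\le b$. On $\mathcal B_{i,y}$, the slab can be crossed by moving from $y_i$ to $y$ in time $t_0$, following the path supplied by that event, and returning to $y_i$ in time $t_0$. The two connections use targets independent of $\mathcal G_i$ and $\mathcal B_{i,y}$. By (2), the surplus of each has negative part of mean at most $2h$. Therefore
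$$g_i(y)\ge\psi(X_i+10h)-\psi(X_i)-4h-\xi_i.$$
Since $\mathbb E|X_i|\le2u$, the event $\mathcal D_i\cap\{|X_i|\le20u\}$ has probability at least $4/5$. On it, $\psi(X_i+10h)-\psi(X_i)=10h$. With (10), this gives
$$\mathbb E\int_{-2W}^{2W}g_i(y)\,dy\ \ge\ \mathbb E\Big[\mathbf 1_{\mathcal D_i}\int_{y_i-b}^{y_i+b}g_i(y)\,dy\Big]\ \ge\ 2b\,(8h-4h-2h)=4bh.$$

Let $Y=\sum_{i=1}^n\int_{-2W}^{2W}\mathbf 1_{\mathcal B_{i,y}}\,dy$. We have shown that $\operatorname{Cov}(\psi(X),Y)\ge4p_*nbh$. The events $\mathcal B_{i,y}$ and $\mathcal B_{i',y'}$ are independent unless $i=i'$ and $|y-y'|\le Cb$, so $\operatorname{Var}Y\le CnWb$. The Cauchy–Schwarz inequality yields
$$nbh\le Cu\sqrt{nWb}.$$
Substituting $W$ and using $n>K$ gives $K^{1/2}\le C(u/h)^{5/2}$. This proves the first assertion.

For the second, let $t_0'$ maximize $q(s)/s^{1/10}$ on $(0,N]$. It is a record scale, and
$$c(N/t_0')^{1/5}Q(t_0')\le Q(N)\le(N/t_0')^{1/10}Q(t_0').$$
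Hence $t_0'\ge cN$. ∎

## Appendix D: Proof for Lemma 4

Consider a policy $\gamma$ on $[0,kS]$. Put $y_i=\gamma(iS)$ and $y_{-1}=0$. Let $e_i=\mathbb E(y_{i+1}-y_i)^2/S$, so that $e_{-1}=0$. Let $h_i$ be the expected surplus on $[iS,(i+1)S]$.

The position $y_{i-1}$ is $\mathcal F_{iS}$-measurable. Hence the targets after time $iS$, viewed from $(iS,y_{i-1})$, form a field with the original law. In this frame the policy starts within distance $S$ of the axis, and it stays within $2S$ for the next $S$ units of time. Thus $-S\le h_i\le4\mu S^2-S$, and in particular $V(S)<\infty$.

In the same frame, the definition of $Z(S)$ gives
$$h_i+2\kappa e_i-\kappa e_{i-1}\le\mathbb EZ(S)\le CQ(S).\tag{11}$$
For a fixed integer $\ell\ge1$ and $0\le i\le k-\ell$, the first inequality in (3) gives
$$h_i+\dots+h_{i+\ell-1}\le Q(S)-d((\ell+1)S)+e_{i-1}.\tag{12}$$

Let $\Delta=1-V(S)$. Choose policies with $\sum_ih_i=-kS\Delta+o(k)$ as $k\to\infty$. Since $V(S)\ge R(S)$, we have $S\Delta\le d(S)\le Q(S)$. Summing (11) therefore yields
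$$\sum_ie_i\le CkQ(S)+o(k).$$
Now sum (12), divide by $k$, and let $k\to\infty$. The boundary terms vanish because the $h_i$ are bounded. We obtain
$$d((\ell+1)S)\le\ell S\Delta+CQ(S).$$
For general $t$, use the subadditivity of $d$ and the bound $d(s)\le Q(S)$ for $s\le S$. ∎

## Appendix E: Proofs for Proposition 1 and Theorem 1

*Proof of Proposition 1.* We choose absolute integers $J$, $K$ and $\Lambda$, in this order.

Put $N=\Lambda S/(CJ^2)$, with $C$ large enough that Lemmas 1 and 3 apply at all scales up to $N$. Take a record scale $t_0\in[cN,N]$. Let $\gamma$ be the path of the iterative planner on $[0,t_1]$ with range $n=t_1/K$. Break ties symmetrically: in each iteration, toss a fair coin to decide whether to reflect the field before applying a fixed rule.

The $K$ lateral increments of $\gamma$ are independent and symmetric. Apply Doob's inequality to their partial sums, and (4) within each iteration. This gives
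$$\mathbb EM(\gamma)^2\le CKnQ(n)\le Cb^2K^{-1/10}.$$
Markov's inequality and Lemma 2, both with $w=K^{-1/30}b$, now show that
$$\mathbb P(H(\gamma)\ge-h/2)\le CK^{-1/30}.$$
Since $H(\gamma)\le Z(t_1)$, we have
$$H(\gamma)\le-\frac h2+\Big(\frac12+CJ^2\Big)h\,\mathbf 1\{H(\gamma)\ge-h/2\}+\big(Z(t_1)-CJ^2h\big)_+.$$
Taking expectations and using Lemma 1,
$$-Kd(n)=\mathbb EH(\gamma)\le-\frac h2+CJ^2K^{-1/30}h+\frac{Ch}J.$$
Choose $J$ and then $K$ so that the right side is at most $-h/4$. For large $\Lambda$ we have $S\le t_0$, and Lemma 4 gives
$$\frac h4\le Kd(n)\le t_0(1-V(S))_++CK\,(S/t_0)^{1/10}h.$$
Since $t_0\ge c\Lambda S/J^2$, we can choose $\Lambda$ so that the last term is at most $h/8$. Then
$$1-V(S)\ge\frac h{8t_0}\ge\frac{Q(S)}{8\Lambda S}.\qquad∎$$

*Proof of Theorem 1.* Take the benchmark $\rho=\bar R(\Lambda S)$ and normalize it to 1. Then $A(\Lambda S)$ holds, and $d(t_*)=0$ for some $0<t_*\le\Lambda S$. Write any $S'>0$ as a multiple of $t_*$ plus a remainder. Subadditivity gives $d(S')\le Q(t_*)\le\Lambda Q(S)$. Let $c$ be the constant in Proposition 1. For $S'\ge(\Lambda/c)S$,
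$$R(S')=1-\frac{d(S')}{S'}\ge1-\frac{cQ(S)}S\ge V(S).\qquad∎$$

## Appendix F: Proof for Theorem 2

**Lower bound.** Normalize $\rho=\bar R(\Lambda S)$ to 1. For $t\le\Lambda S$,
$$\mathbb E|T(t)-\mathbb ET(t)|=2\mathbb E(T(t)-\mathbb ET(t))_-\le2\mathbb E(T(t)-t)_-\le2q(t).$$
Thus $\sigma(\Lambda S)\le2\Lambda Q(S)$. Since $V(\Lambda S)\ge\rho$, Proposition 1 gives
$$V(\Lambda S)-V(S)\ge c\,\frac{\sigma(\Lambda S)}S\ge c\int_S^{\Lambda S}\frac{\sigma(t)}{t^2}\,dt.$$
This inequality does not depend on the unit of reward. Sum it over the ranges $S,\Lambda S,\Lambda^2S,\dots$

**Upper bound.** We prove that
$$\bar R(N)-R(t)\le C\sigma(N)/t\qquad(0<t\le N).\tag{13}$$
This implies $\bar R(2t)-R(t)\le C\int_{2t}^{4t}\sigma(s)s^{-2}ds$. Summing over $t=2^jS$, $j\ge0$, and using $R\le\bar R$ then completes the proof.

Normalize $\rho=\bar R(N)$ to 1. By (1), it suffices to prove $Q(N)\le C\sigma(N)$. Since $R(2t)\ge R(t)$, there is $t_*\in[N/2,N]$ with $d(t_*)=0$.

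By Lemma 3, we can choose a record scale $n\in[cN,N/4]$ small enough that (4) and Proposition 1 apply at scale $n$. Put $h=Q(n)$. Since $R(n)\le V(n)$, Proposition 1 gives $d(n)\ge c_1h$ for an absolute $c_1\in(0,1]$.

Let $P(y)$ be the largest surplus on $[n,t_*]$ from $(n,y)$. Then
$$T(t_*)-t_*=\sup_{|y|\le n}\{H((0,0),(n,y))+P(y)\}.$$
For $0<\varepsilon<1$, we also have
$$H((0,0),(n,y))\le(1-\varepsilon)(T(n)-n)+\varepsilon\big(Z(n)-2\kappa y^2/n\big).$$
Take expectations, use (4), and fix a sufficiently small absolute $\varepsilon$. With $\beta=2\kappa\varepsilon$, this yields
$$\mathbb E\sup_{|y|\le n}\{P(y)-\beta y^2/n\}\ge c_1h/2.$$
Put $s=(c_1/4)^{10}n$, so that $Q(s)\le c_1h/4$. Define
$$\phi(y)=P(y)-Q(s),\qquad\Phi=\sup_{|y|\le n}\{\phi(y)-\beta y^2/n\}.$$
Then $\mathbb E\Phi\ge c_1h/4$.

For each $z$, the variable $\sup_{|y-z|\le s}\{\phi(y)-(y-z)^2/s\}$ has the law of $G=G_{s,t_*-n}$. By (3) and $A(N)$, we have $\mathbb EG_+\le\sigma(N)$.

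Suppose that $y$ witnesses $\Phi>x>0$. Let $j\ge0$ be the least integer for which $u=2^jx$ is at least $\beta y^2/n$. Then $\phi(y)>u/2$ and $|y|\le\min(n,\sqrt{un/\beta})$. This range of $y$ is covered by at most $C$ deterministic intervals of radius $\min(s,\sqrt{us}/2)$. If $z$ is the center of one containing $y$, then $\phi(y)-(y-z)^2/s>u/4$. Hence
$$\mathbb P(\Phi>x)\le C\sum_{j\ge0}\mathbb P(G>2^jx/4).$$
Integration over $x>0$ gives $\mathbb E\Phi\le C\sigma(N)$. Finally, $Q(N)\le Ch$ by (1), and (13) follows. ∎

## Appendix G: Proofs for Theorems 3 and 4

*Proof of Theorem 3.* The triangle reachable in unit time has area 1, so
$$R^*\ge R(1)\ge(1-e^{-1})\mu\ge\mu/2.$$

(i) Normalize $\rho=R^*$ to 1. Then $A(N)$ holds for every $N$, and Proposition 1 gives
$$cQ(S)/S\le1-V(S)\le d(S)/S\le Q(S)/S.$$
The first claim follows from Lemma 3.

Next, $R(1/4)\le\mu/4\le1/2$, so $Q(1/4)\ge1/8$ and $1-V(1/4)\ge c$. By the first claim and monotonicity,
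$$1-V(S)\ge c(1+S)^{-4/5}\qquad(S>0).$$
Thus $V(S)\ge1-\delta$ forces $1+S\ge c\delta^{-5/4}$. It also forces $S\ge c$, because Theorem 1 gives $1/2\le V(S)\le\mu C_0S\le2C_0S$. Together these prove the second claim.

(ii) Removing a target changes $T(t)$ by at most its reward, and changes nothing unless the target lies on a chosen optimal path. By (F2), $\operatorname{Var}T(t)$ is at most the expected sum of squared rewards on that path.

Write this sum as the integral over $x>0$ of the number of targets on the path with $r^2>x$. After a rotation, these targets form an increasing chain in a square of area $2t^2$. By (F3),
$$\operatorname{Var}T(t)\le Ct\int_0^\infty\sqrt{\mathbb P(r^2>x)}\,dx=Cmt.\tag{14}$$
Hence $\sigma(t)\le C\sqrt{mt}$. Both claims follow from Theorem 2 and $R^*\ge\mu/2$. ∎

*Proof of Theorem 4.* (i) Suppose that $R$ is slowly varying. Choose integers $k(L)\to\infty$ slowly enough that $R(L/k(L))/R(L)\to1$. The iterative planner with range $L/k(L)$ is then asymptotically optimal.

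Conversely, suppose that $S(L)=o(L)$ is asymptotically optimal. For fixed $x>0$ and large $L$, Theorem 1 gives
$$(1-o(1))R(L)=U(L,S(L))/L\le V(S(L))\le R(xL).$$
Thus $\liminf R(xL)/R(L)\ge1$ for every $x>0$. Applying this also to $1/x$ shows that the limit is 1.

(ii) If $R^*<\infty$, then $R$ has a positive finite limit and is slowly varying. Suppose $R^*=\infty$, and cap the rewards at $N$. For $t\le N$, this changes $T(t)$ in $L^1$ by at most $N^2\mathbb E(r-N)_+=O(N)$. The capped rewards have $m=O(N)$, so (14) gives $\sigma(N)=O(N)$.

By (13), $\bar R(N)-R(xN)=O(1)$ for each fixed $x\in(0,1]$. Since $\bar R(N)\to\infty$, slow variation follows.

(iii) We may take $\mathbb P(r>x)=x^{-a}$ for $x\ge1$. For $t\ge1$, the reachable triangle contains a reward greater than $t^{2/a}$ with probability $1-e^{-1}$. In the other direction, (F3) and a count of all reachable targets give
$$\mathbb ET(t)\le\int_0^\infty\min\big(Ctx^{-a/2},\,t^2x^{-a}\big)\,dx=O(t^{2/a}).$$
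So $R(t)\asymp t^{2/a-1}$ for $t\ge1$, and Theorem 1 gives the same order for $V$. The last claim follows from $U(L,S)\le LV(S)$. ∎
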